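# Lexicographic smoothness characterizes parametric saddle values in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle value of a semi-continuous quasiconvex-quasiconcave function on compact convex sets, depending smoothly on finitely many parameters, is lexicographically smooth in the sense of Nesterov. We prove the converse: on every compact set of parameters, each lexicographically smooth function is the saddle value of a bilinear function, affine in the parameters, on bounded closed convex subsets of suitable separable reflexive Banach spaces. An application is given to partly convex programs in reflexive spaces under Slater's condition.

*Mathematics Subject Classification:* 49J35, 49J52, 90C31, 46B10.
*Key words and phrases:* Parametric minimax problem. Marginal value. Lexicographic differentiation. Weak compactness. Decomposition.

## 1. Introduction

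Consider a real function $F(u,x,y)$, where $u$ runs over an open set $U\subset\mathbb R^p$ and $x,y$ over nonempty compact convex sets $C,D$ in Hausdorff topological vector spaces. The model case is that of bounded closed convex sets in reflexive Banach spaces, with the weak topologies. We call $F$ a *smooth family* if the following conditions hold.

(A) For each $u$, $F$ is quasiconvex and lsc (lower semi-continuous) in $x$, and quasiconcave and usc (upper semi-continuous) in $y$.

(B) At each $u$, $F$ is differentiable in $u$ uniformly in $(x,y)$, and $\nabla_uF$ is bounded on $\Omega\times C\times D$ for every compact $\Omega\subset U$.

By Sion's theorem [16] there is a saddle point for every $u$, with saddle value
$$\sigma(u)=\min_{x\in C}\max_{y\in D}F(u,x,y)=\max_{y\in D}\min_{x\in C}F(u,x,y).\tag{1}$$
We ask which functions $\sigma$ arise in this way.

The question underlies sensitivity analysis and decomposition. A decomposition method eliminates the convex variables of a problem and works with $\sigma$, so it can rely only on properties that $\sigma$ is certain to have. Continuity was studied by Golshtein [7] and Tuy [19], who also allow unbounded sets. Directional differentiability follows from the marginal value formula of Mills [12] and Golshtein [7], extended in [4], [15]. Finer results usually assume more, for instance nondegeneracy and second order conditions [3], [18], or definable data [2].

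Converse theorems exist for neighboring problems. Maxima of compact families of smooth functions were described by Spingarn [17] and Rockafellar [14], and values of bilevel programs are studied in [1]. If convexity and semi-continuity are not required, every Lipschitz function is a min-max of affine functions (see [6], and [8] for saddle representations). No description of the functions (1) under (A) and (B) seems to be known.

The answer turns out to be a class that Nesterov [13] introduced for a different purpose, and that is now used in nonsmooth automatic differentiation [11]. A locally Lipschitz function $\sigma$ on $U$ is *lexicographically smooth*, or *L-smooth*, if for all $u\in U$ and $d_1,d_2,\ldots\in\mathbb R^p$ the iterated directional derivatives
$$\sigma_0=\sigma'(u;\cdot),\qquad \sigma_j=\sigma_{j-1}'(d_j;\cdot)\quad(j\ge1)$$
exist. The class contains the convex functions and the differentiable locally Lipschitz functions, and it is closed under composition.

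Iterating the marginal value formula shows easily that (1) is L-smooth. Our main result is the converse. On each compact subset of $U$, every L-smooth function can be written as
$$\sigma(u)=\min_{x\in C}\max_{y\in D}\ \langle x_0+u_1x_1+\dots+u_px_p,\ y\rangle,\tag{2}$$
where $E$ is a separable reflexive Banach space and $C\subset E^{p+1}$, $D\subset E^*$ are bounded closed convex sets. Thus every local property of $\sigma$ that follows from (A) and (B) already follows from L-smoothness. The space $E$ depends on $\sigma$, and in general it cannot be a Hilbert space.

Section 2 contains auxiliary results on blow-ups of Lipschitz functions. In Section 3 we use them to prove a mean value inequality whose kernel has interchangeable iterated limits. This is the main step. It proceeds by induction on the lineality of the blow-ups, an idea borrowed from stratification arguments in geometric measure theory (see [20]). Section 4 derives the characterization, using theorems of Grothendieck [9] and of Davis, Figiel, Johnson and Pełczyński [5]. Section 5 treats partly convex programs.

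## 2. Blow-ups of Lipschitz Functions

Let $\mathcal L$ be the set of 1-Lipschitz functions $f$ on Euclidean $\mathbb R^p$ with $f(0)=0$. It is compact for the norm $\|f\|=\sup_h|f(h)|/(1+|h|^2)$, and convergence in $\mathcal L$ is locally uniform convergence. Define the *shift* and the *zoom* by
$$S_wf(h)=f(w+h)-f(w),\qquad Z_\lambda f(h)=f(\lambda h)/\lambda\quad(\lambda>0).$$
Then $S_wS_{w'}=S_{w+w'}$, $Z_\lambda Z_\mu=Z_{\lambda\mu}$ and $Z_\lambda S_w=S_{w/\lambda}Z_\lambda$. Also $f'(u;\cdot)=\lim_{\lambda\downarrow0}Z_\lambda S_uf$ whenever either side exists. We shall constantly use the elementary estimates
$$\begin{gathered}\|Z_\lambda f-Z_\lambda g\|\le\max(\lambda,1/\lambda)\,\|f-g\|,\qquad \|S_wf-S_{w'}f\|\le2|w-w'|,\\ \|S_wf-S_wg\|\le5\|f-g\|\quad(|w|\le1).\end{gathered}\tag{3}$$

The *lineality space* of $f$ is
$$\operatorname{lin}f=\{w\mid f(h+tw)=f(h)+tf(w)\ \ \forall h\in\mathbb R^p,\ \forall t\in\mathbb R\}.$$
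The relation $w\in\operatorname{lin}f$ is closed. Let $\mathcal H_k$ be the set of positively homogeneous $g\in\mathcal L$ with $\dim\operatorname{lin}g\ge k$. It follows that $\mathcal H_k$ is compact, and that $\operatorname{lin}g$ depends continuously on $g\in\mathcal H_k\setminus\mathcal H_{k+1}$. For $g\in\mathcal H_0$ we have $Z_\lambda S_wg=S_{w/\lambda}g$.

**Lemma 1.** (i) *For $g,\tilde g\in\mathcal H_0$, we have $S_wg=S_{\tilde w}\tilde g$ if and only if $g=\tilde g$ and $w-\tilde w\in\operatorname{lin}g$.*

(ii) *If $g\in\mathcal H_k$, $d\notin\operatorname{lin}g$ and $g_1=g'(d;\cdot)$ exists, then $g_1\in\mathcal H_{k+1}$, $d\in\operatorname{lin}g_1$ and $g_1(d)=g(d)$.*

(iii) *Let $k<p$ and $g_0\in\mathcal H_k\setminus\mathcal H_{k+1}$. For all small $\eta\in(0,1]$, the ball $W=\{f\in\mathcal L\mid\|f-g_0\|\le2\eta\}$ does not meet $\mathcal H_{k+1}$, and*
$$S_wg\notin W\quad\text{whenever } g\in W\cap\mathcal H_k,\ w\perp\operatorname{lin}g,\ |w|\ge1.\tag{4}$$

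*Proof.* (i) Sufficiency is clear. For necessity, apply $Z_\lambda$ and let $\lambda\to\infty$ to get $g=\tilde g$. Then $S_{w-\tilde w}g=g$, which by homogeneity means that $w-\tilde w\in\operatorname{lin}g$.

(ii) Let $w=rd$ with $|d|=1$ and $r>|t|$. Since $w+h+td=(1+t/r)(w+h)-th/r$, every $g\in\mathcal H_0$ satisfies
$$|S_wg(h+td)-S_wg(h)-tg(d)|\le2|t||h|/r.\tag{5}$$
We may normalize $d$. Now $g_1=\lim_{r\to\infty}S_{rd}g$ and $\operatorname{lin}g\subset\operatorname{lin}g_1$, so the assertion follows from (5).

(iii) The first assertion holds because $\mathcal H_{k+1}$ is closed. If (4) failed for arbitrarily small $\eta$, there would be $g_i\to g_0$ in $\mathcal H_k$ and $w_i\perp\operatorname{lin}g_i$ with $|w_i|\ge1$ and $S_{w_i}g_i\to g_0$. Along a subsequence, $w_i/|w_i|\to d\perp\operatorname{lin}g_0$, and $|w_i|$ has a finite or infinite limit. Then $d\in\operatorname{lin}g_0$, by (i) in the first case and by (5) in the second. This is a contradiction. ∎

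Suppose that $s$ is close to $u$ in the direction $d$, and that $g=f'(u;\cdot)$. As $\lambda$ decreases, $Z_\lambda S_sf$ stays near $g$ for a long time and then follows the arc $t\mapsto S_{td}g$. We now construct a space which forgets the length of the stay but remembers what happens after it.

For $0<\lambda\le1$ put $\omega(f,\lambda)=\sup_{\lambda\le\mu\le1}\|Z_\mu f-f\|$. Let $\mathcal A$ be the set of bounded functions $\Psi:\mathcal L\to\mathbb R$, continuous or not, such that for every $\varepsilon>0$ there is $\delta>0$ with
$$\omega(f,\lambda)<\delta\ \Longrightarrow\ |\Psi(Z_\lambda f)-\Psi(f)|\le\varepsilon.\tag{6}$$
Let $\widehat{\mathcal L}$ be the closure of the natural image of $\mathcal L$ in $\mathbb R^{\mathcal A}$. This is a compact Hausdorff space containing the set $\mathcal L$ as a dense subset, and each $\Psi\in\mathcal A$ extends continuously to it. Convergence in $\widehat{\mathcal L}$ always refers to nets.

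Since $\mathcal A$ contains the norm-continuous functions, the identity extends to a continuous map $\pi$ from $\widehat{\mathcal L}$ onto $(\mathcal L,\|\cdot\|)$. We say that $\xi$ *lies over* $\pi\xi$. Since $\omega(Z_\lambda f,\mu)\le\omega(f,\mu)/\lambda$, each $Z_\lambda$ with $\lambda\le1$ extends continuously to $\widehat{\mathcal L}$ and commutes with $\pi$. By density, (6) holds for $\xi\in\widehat{\mathcal L}$, with $\omega(\pi\xi,\lambda)$ on the left. As $\omega(f,\lambda)\le1-\lambda$, the point $Z_\lambda\xi$ depends continuously on $(\lambda,\xi)$.

If $Z_\lambda\pi\zeta$ converges as $\lambda\downarrow0$, then by (6) so does $Z_\lambda\zeta$. In this case we say that $Z_0\zeta$ *exists*, and use this symbol for the limit. A net of the form $Z_{\lambda_i}\zeta$, with such a $\zeta$ and with $0<\lambda_i\to0$, is called *radial*. If $\xi$ lies over a member of $\mathcal H_0$, then $Z_\lambda\xi=\xi$ for all $\lambda\in[0,1]$.

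Let $\xi$ lie over $g\in\mathcal H_0$. A vector $d$ is an *exit direction* of $\xi$ if there are nets $\xi_i\to\xi$ and $\lambda_i\in(0,1]$ such that
$$Z_{\lambda_i}\pi\xi_i\to S_dg,\qquad\sup_{\lambda_i\le\mu\le1}\operatorname{dist}\big(Z_\mu\pi\xi_i,\ \{S_{td}g\mid0\le t\le1\}\big)\to0.\tag{7}$$
By density the $\xi_i$ can be taken in $\mathcal L$. If $\xi'$ also lies over $g$, we call $b\in\mathbb R^p$ *admissible* for $(\xi,\xi')$ when
$$\langle b,d\rangle\le g(d),\qquad\langle b,e\rangle\ge g(e)$$
for all exit directions $d$ of $\xi$ and $e$ of $\xi'$. Every vector of $\operatorname{lin}g$ is an exit direction. Hence an admissible vector belongs to the affine space
$$A(g)=\{b\mid\langle b,w\rangle=g(w)\ \ \forall w\in\operatorname{lin}g\}.$$

**Lemma 2.** *Let $z_i\to z$ and $z_i'\to z'$ in $\widehat{\mathcal L}$. Let $f_i\in\mathcal L$, $d_i,e_i\in\mathbb R^p$ and $r_i\in(0,1]$ satisfy*
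$$|d_i-e_i|\le r_i\to0,\qquad\|\pi z_i-S_{d_i}f_i\|+\|\pi z_i'-S_{e_i}f_i\|=o(r_i).\tag{8}$$
*Assume that one of the nets $z_i,z_i'$ has the form $Z_{\nu_i}\zeta$, where $0<\nu_i\le1$ and $Z_0\zeta$ exists.*

*Then $Z_0z$ and $Z_0z'$ exist and lie over $g=\pi Z_0\zeta$. The nets $Z_{\sqrt{r_i}}z_i$ and $Z_{\sqrt{r_i}}z_i'$ converge to these two points, and one of the nets is radial. Every $b$ admissible for $(Z_0z,Z_0z')$ satisfies*
$$f_i(e_i)-f_i(d_i)\le\langle b,e_i-d_i\rangle+o(r_i).\tag{9}$$

*Proof.* Suppose that $z_i'=Z_{\nu_i}\zeta$. Put $\kappa(\mu)=\sup_{0<\nu\le\mu}\|Z_\nu\pi\zeta-g\|$, which tends to $0$ with $\mu$. Then $\|Z_\mu\pi z_i'-g\|\le\kappa(\mu)$. Since $\pi z=\pi z'$ by (8), the first assertion follows.

We have $Z_\mu S_{d_i}f_i=S_{(d_i-e_i)/\mu}Z_\mu S_{e_i}f_i$. Hence (3) and (8) give, uniformly for $r_i\le\mu\le1$,
$$\|Z_\mu S_{e_i}f_i-g\|\le\kappa(\mu)+o(1),\qquad\|Z_\mu\pi z_i-S_{(d_i-e_i)/\mu}\,g\|\le5\kappa(\mu)+o(1).\tag{10}$$
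Given $\Psi,\varepsilon,\delta$ as in (6), choose $\mu_0$ with $10\kappa(\mu_0)<\delta$. For $\sqrt{r_i}\le\mu\le\mu_0$, the shift in (10) has length at most $\sqrt{r_i}$. So eventually
$$|\Psi(Z_{\sqrt{r_i}}z_i)-\Psi(Z_{\mu_0}z_i)|\le\varepsilon.$$
Moreover $Z_{\mu_0}z_i\to Z_{\mu_0}z$ and $|\Psi(Z_{\mu_0}z)-\Psi(Z_0z)|\le\varepsilon$. Therefore $Z_{\sqrt{r_i}}z_i\to Z_0z$. The same argument applies to $Z_{\sqrt{r_i}}z_i'$, which is radial.

To prove (9) we may pass to a subnet along which $(d_i-e_i)/r_i\to n$. The second estimate in (10), for $r_i\le\mu\le\sqrt{r_i}$, shows that $n$ is an exit direction of $Z_0z$. The first estimate, for $\mu=r_i$, then gives
$$(f_i(d_i)-f_i(e_i))/r_i\to g(n)\ge\langle b,n\rangle.$$
This proves (9).

If instead $z_i=Z_{\nu_i}\zeta$, interchange the two nets. Then $n=\lim(e_i-d_i)/r_i$ is an exit direction of $Z_0z'$, and $(f_i(e_i)-f_i(d_i))/r_i\to g(n)\le\langle b,n\rangle$. ∎

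The next lemma shows that exit directions can be read off continuously. A pair $(g_0,\eta)$ as in Lemma 1 (iii) will be called a *chart*, with radius $\eta$ and domain
$$O=\{\xi\in\widehat{\mathcal L}\mid\|\pi\xi-g_0\|<\eta\}.$$

**Lemma 3.** *For each chart there are continuous maps on $O$, with values $z(\xi)\in\widehat{\mathcal L}$, $c(\xi)\in W\cap\mathcal H_k$ and a unit vector $d(\xi)\perp\operatorname{lin}c(\xi)$, such that the following statements hold with*
$$\theta(\xi)=\|\pi z(\xi)-S_{d(\xi)}c(\xi)\|+\|c(\xi)-\pi\xi\|.$$

(a) *Let $\xi\in O$ lie over $g\in\mathcal H_k$ and have an exit direction $d_0\notin\operatorname{lin}g$. Then $\theta(\xi)=0$, and $d_0\in\operatorname{lin}g+t\,d(\xi)$ for some $t>0$.*

(b) *The map $z$ is eventually constant along every radial net with limit in $O$.*

(c) *If $\xi\in O$ and $Z_\mu\pi\xi\notin W$ for some $\mu\in(0,1]$, then $z(\xi)=Z_\nu\xi$ for some $\nu\in(0,1]$.*

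(d) *Let $\xi_i\to\xi$, where $\xi$ lies over $g\in\mathcal H_0$. Let $\xi_i$ belong to the domain of a chart of radius $\eta_i\to0$, with data $z_i,c_i,d_i,\theta_i$ in that chart. If $\theta_i=o(\eta_i)$ and $d_i\to d$, then $d$ is an exit direction of $\xi$. If also $d\in\operatorname{lin}g$, then $z_i\to\xi$.*

*Proof.* We first define the data for $f\in\mathcal L$ with $\|f-g_0\|<2\eta$. Let $\tau$ be the largest $\mu\in(0,1]$ with $\|Z_\mu f-g_0\|=2\eta$, and put $f^*=Z_\tau f$. Choose a triple $(\lambda,c,d)$, depending only on $f^*$, that minimizes $\|Z_\lambda f^*-S_dc\|$ over the compact set
$$\eta/2\le\lambda\le1,\qquad c\in W\cap\mathcal H_k,\qquad|d|=1,\quad d\perp\operatorname{lin}c.$$
Put $z=Z_\lambda f^*$. If $\tau$ does not exist, put $z=c=g_0$ and take a fixed unit vector $d\perp\operatorname{lin}g_0$. In that case $\theta>2\eta$, by (4).

The data of $f$ and of $Z_\nu f$ coincide as long as $\|Z_\mu f-g_0\|<2\eta$ for $\nu\le\mu\le1$. Take a continuous function $\psi$ on $\mathcal L$ that equals $1$ within distance $\eta$ of $g_0$ and vanishes beyond distance $3\eta/2$. The product of $\psi$ with any bounded real function of the data then belongs to $\mathcal A$. Since the data range over a compact Hausdorff space, they extend continuously to $O$.

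By density, the invariance just noted persists for $\xi\in O$, as long as $Z_\mu\xi$ stays in $O$. This gives (b).

In case (c), every $f\in\mathcal L$ near $\xi$ has $\tau\ge\mu$, so $z(f)=Z_\nu f$ with $\mu\eta/2\le\nu\le1$. Passing to the limit proves (c).

(a) Take $f_i\to\xi$ and $\lambda_i$ as in (7), with $f_i\in\mathcal L$. Let $d_1$ be the component of $d_0$ orthogonal to $\operatorname{lin}g$, and choose $T\ge\max(1,1/|d_1|)$. For $\lambda_i/T\le\mu\le1$, the functions $Z_\mu f_i$ approach the arc $\{S_{td_1}g\mid0\le t\le T\}$ uniformly. Also $Z_{\lambda_i/T}f_i\to S_{Td_1}g\notin W$. So $f_i^*$ eventually exists, and along a subnet $f_i^*\to S_wg$ in norm, where $w$ is a nonnegative multiple of $d_1$.

Since $\|S_wg-g_0\|=2\eta$, we get $\eta/2\le|w|<1$ from (3) and (4). Thus $(|w|,g,w/|w|)$ competes in the minimization, and the minimum tends to $0$. If $\lambda$ is a cluster point of the minimizing zoom factors, then
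$$\pi z(\xi)=S_{d(\xi)}c(\xi)=S_{w/\lambda}g.$$
Lemma 1 (i) gives $c(\xi)=g$ and $d(\xi)=w/\lambda$.

(d) By density we may assume that $\xi_i=f_i\in\mathcal L$. Eventually $\theta_i<2\eta_i$, so that $\tau_i$ exists and $z_i=Z_{\tau_i\lambda_i}f_i$. For $\mu\ge\tau_i$, the function $Z_\mu f_i$ lies in the ball $W_i$, and these balls shrink to $g$. For $\tau_i\lambda_i\le\mu\le\tau_i$, put $t=\tau_i\lambda_i/\mu\in[\eta_i/2,1]$. Then
$$\|Z_\mu f_i-S_{td_i}c_i\|=\|Z_{1/t}z_i-Z_{1/t}S_{d_i}c_i\|\le2\theta_i/\eta_i\to0.$$
Since $c_i\to g$, condition (7) holds with the factors $\tau_i\lambda_i$. If $d\in\operatorname{lin}g$, the arc in (7) is a single point. Then $\omega(f_i,\tau_i\lambda_i)\to0$, and $z_i\to\xi$ by (6). ∎

## 3. The Basic Mean Value Theorem

Every $v\in\mathcal L$ satisfies $v(t)-v(s)\le\langle b(s,t),t-s\rangle$ with $b(s,t)=(t-s)/|t-s|$. However, the iterated limits of this kernel depend on their order. We shall remove this defect when $v$ is L-smooth, by means of the following selection lemma.

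**Lemma 4.** *For $k=0,\dots,p$ there is a bounded continuous map $B_k:\widehat{\mathcal L}\times\widehat{\mathcal L}\times(0,1]\to\mathbb R^p$ with the following property. If $\xi,\xi'$ lie over the same L-smooth $g\in\mathcal H_k$, there is a vector $\bar B_k(\xi,\xi')$, admissible for $(\xi,\xi')$, such that*
$$B_k(\xi_i,\xi_i',\rho_i)\to\bar B_k(\xi,\xi')$$
*whenever $\xi_i\to\xi$, $\xi_i'\to\xi'$, $\rho_i\to0$ and one of the nets $\xi_i,\xi_i'$ is radial.*

*Proof.* For $k=p$ the function $g$ is linear. We let $B_p$ consist of the values of $\pi\xi$ at the coordinate unit vectors. Now let $k<p$, and suppose that $B=B_{k+1}$ has been constructed, with $|B|\le M$.

*Step 1. Construction in one chart.* For $\xi,\xi'\in O$ and $0<\rho\le1$, write $f=\pi\xi$, $z=z(\xi)$, $z'=z(\xi')$, $d=d(\xi)$ and $e=d(\xi')$. Put
$$\alpha=\frac{\sqrt{\theta(\xi)}}{\eta}+\sqrt{\|\pi\xi-\pi\xi'\|}+\rho,\qquad\beta=\frac{\sqrt{\theta(\xi')}}{\eta},\qquad r=|d-e|+\alpha+\beta.$$
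By (3),
$$\|\pi z-S_df\|+\|\pi z'-S_ef\|\le15r^2.\tag{11}$$
With $\chi=(1-r/\eta)_+$, define
$$P=\chi\,B(Z_{\sqrt r}z,\,Z_{\sqrt r}z',\,r)+(1-\chi)\,B(\xi,\xi',\eta),\tag{12}$$
where the first term is omitted if $\chi=0$. Next put
$$a=\langle P,d\rangle-f(d)-\alpha,\qquad a'=f(e)-\langle P,e\rangle-\beta,\qquad\gamma=\tfrac12(a+a')_+.$$
Since $a+a'\le(M+1)|d-e|-\alpha-\beta$, we have
$$\gamma>0\ \Longrightarrow\ r\le(M+2)|d-e|.\tag{13}$$
Hence we can define
$$q=2\gamma\,\frac{e-d}{|e-d|^2}+(a'-\gamma)_+\,e-(a-\gamma)_+\,d,\tag{14}$$
where the first term is $0$ if $\gamma=0$. As $a'-\gamma\le\gamma-a$, at most one of the last two terms is nonzero. It follows that $|q|\le2M+2$, $\langle q,d\rangle\le-a$ and $\langle q,e\rangle\ge a'$. Thus
$$\langle P+q,d\rangle\le f(d)+\alpha,\qquad\langle P+q,e\rangle\ge f(e)-\beta.\tag{15}$$

The orthogonal projection onto $A(c)$ is an affine map that depends continuously on $c\in W\cap\mathcal H_k$. By Tietze's theorem, followed by a retraction, it extends to a continuous family $\Lambda_f$, $f\in\mathcal L$, of convex combinations of these projections. Set
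$$B^O(\xi,\xi',\rho)=\Lambda_f(P+q).$$
Then $|B^O|\le3M+3$. By (13), $B^O$ is continuous, and it remains so at points with $\rho=0$ provided that $r>0$ there.

*Step 2. Patching.* The set $\mathcal H_k\setminus\mathcal H_{k+1}$ is a countable union of compact sets. Hence there are charts $(g_m,\eta_m)$, with $\eta_m\to0$, such that the open balls of radius $\eta_m/2$ about the $g_m$ cover it. Let $\psi_m\in[0,1]$ be a continuous function of
$$\max\{\|\pi\xi-g_m\|,\ \|\pi\xi'-g_m\|,\ \rho\}$$
that equals $1$ when this maximum is at most $\eta_m/2$, and $0$ when it is at least $2\eta_m/3$. Put
$$\varphi_m=\psi_m\prod_{j<m}(1-\psi_j),\qquad B_k=\sum_m\varphi_mB^{O_m}+\Big(1-\sum_m\varphi_m\Big)B.$$
This convex combination is locally finite for $\rho>0$, so $B_k$ is bounded and continuous.

From now on, let $\xi,\xi',g$ and the nets be as in the statement. The subscript $i$ marks the quantities of Step 1 along the nets.

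*Step 3. The case $g\notin\mathcal H_{k+1}$.* Some $\psi_m$ equals $1$ near $(\xi,\xi',0)$. Near this point, therefore, only finitely many weights $\varphi_m$ are nonzero. They are continuous and have sum $1$. So it suffices to treat $B^O$ for a single chart with $\xi,\xi'\in O$.

If $\lim r_i>0$, then $P_i+q_i$ has a limit independent of the nets, by continuity.

Suppose that $r_i\to0$. Then $d(\xi)=d(\xi')=:d$ is orthogonal to $\operatorname{lin}g$, and both $z(\xi)$ and $z(\xi')$ lie over $S_dg$. The function $g_1=g'(d;\cdot)$ exists and is L-smooth. It belongs to $\mathcal H_{k+1}$ by Lemma 1 (ii). By Lemma 3 (b), one of the nets $z_i,z_i'$ is eventually constant. In view of (11), Lemma 2 applies, and the induction hypothesis gives
$$P_i\to b:=\bar B_{k+1}\big(Z_0z(\xi),Z_0z(\xi')\big).$$
Since $b\in A(g_1)$, we have $\langle b,d\rangle=g(d)$, so $a_i\to0$ and $a_i'\to0$. By (9), $\gamma_i=o(r_i)$. Now (13) and (14) give $q_i\to0$. Again the limit of $P_i+q_i$ is independent of the nets.

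In both cases, the limit $\bar b$ of $B^O$ is the projection of $\lim(P_i+q_i)$ onto $A(g)$. So the admissibility inequalities hold on $\operatorname{lin}g$. Let $d_0\notin\operatorname{lin}g$ be an exit direction of $\xi$. By Lemma 3 (a), $\alpha_i\to0$ and $d_0=w+t\,d(\xi)$, where $w\in\operatorname{lin}g$, $t>0$ and $d(\xi)\perp\operatorname{lin}g$. The projection does not change the component along $d(\xi)$. Hence (15) yields
$$\langle\bar b,d_0\rangle\le g(w)+t\,g(d(\xi))=g(d_0).$$
Exit directions of $\xi'$ are treated in the same way, with $\beta_i$ in place of $\alpha_i$.

*Step 4. The case $g\in\mathcal H_{k+1}$.* We show that $B_k$ has the same limit $b=\bar B_{k+1}(\xi,\xi')$ as $B$. Each fixed $\varphi_m$ vanishes near $(\xi,\xi',0)$. So it suffices to prove that $B^{O_i}(\xi_i,\xi_i',\rho_i)\to b$ for arbitrary charts with $\xi_i,\xi_i'\in O_i$ and radii $\eta_i\to0$. We may pass to subnets freely. In particular we assume that $d_i\to d$ and $e_i\to e$, and that $\alpha_i,\beta_i,r_i$ have limits in $[0,\infty]$. By the induction hypothesis, $B(\xi_i,\xi_i',\eta_i)\to b$.

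Suppose first that $\lim r_i>0$. Then eventually $\chi_i=0$, so $P_i\to b$. If $\alpha_i\to\infty$, then eventually $a_i\le0$. Otherwise $\theta(\xi_i)=O(\eta_i^2)$, and $d$ is an exit direction of $\xi$ by Lemma 3 (d). In that case
$$\limsup a_i\le\langle b,d\rangle-g(d)\le0.$$
Likewise $\limsup a_i'\le0$. Hence $\gamma_i\to0$, and $q_i\to0$ by (13) and (14).

Suppose next that $r_i\to0$. Then $d=e$, and both $\theta(\xi_i)$ and $\theta(\xi_i')$ are $o(\eta_i)$. Say that $\xi_i'=Z_{\mu_i}\zeta$ is the radial net; the other case is symmetric. For each $i$ we have $Z_\mu\pi\xi_i'\to g\notin W_i$ as $\mu\downarrow0$. So Lemma 3 (c) gives $z_i'=Z_{\nu_i}\zeta$ with $0<\nu_i\le\mu_i$, and thus $z_i'\to\xi'$. By (11), $S_eg=g$, so $d=e\in\operatorname{lin}g$. Lemma 3 (d) now gives $z_i\to\xi$.

Since $Z_0\xi=\xi$ and $Z_0\xi'=\xi'$, Lemma 2 and the induction hypothesis show that both values of $B$ in (12) tend to $b$. Hence $P_i\to b$. As in Step 3, we get $a_i\to0$, $a_i'\to0$ and $\gamma_i=o(r_i)$, so that $q_i\to0$.

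In either case $P_i+q_i\to b\in A(g)$. For arbitrary $c_i\in W_i\cap\mathcal H_k$ we have $c_i\to g$. Limits of vectors of $\operatorname{lin}c_i$ lie in $\operatorname{lin}g$, so
$$\operatorname{dist}(b,A(c_i))=\max\{|\langle b,w\rangle-c_i(w)|\ :\ w\in\operatorname{lin}c_i,\ |w|\le1\}\to0.$$
Therefore $\Lambda_{f_i}(P_i+q_i)\to b$. ∎

**Theorem 1.** *Let $v\in\mathcal L$ be L-smooth and let $\Omega\subset\mathbb R^p$ be compact. There is a map $b:\Omega\times\Omega\to\mathbb R^p$, bounded by a constant that depends only on $p$, such that*
$$v(t)-v(s)\le\langle b(s,t),t-s\rangle\qquad\forall s,t\in\Omega,\tag{16}$$
*and*
$$\lim_i\lim_jb(s_i,t_j)=\lim_j\lim_ib(s_i,t_j)\tag{17}$$
*for all sequences in $\Omega$ for which both sides exist.*

*Proof.* For $s\ne t$ and $z,z'\in\widehat{\mathcal L}$, put $r=\min(1,|s-t|)$ and $P=B_0(Z_{\sqrt r}z,Z_{\sqrt r}z',r)$. Define
$$\hat b(s,z;t,z')=P+\big(v(t)-v(s)-\langle P,t-s\rangle\big)_+\frac{t-s}{|t-s|^2}.\tag{18}$$
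This map is continuous, and $|\hat b|\le2\sup|B_0|+1$. Set $b(s,t)=\hat b(s,S_sv;t,S_tv)$ for $s\ne t$, and $b(s,s)=0$. Then (16) holds.

To prove (17), pass to subnets along which $s_i\to s$ and $t_j\to t$, while $S_{s_i}v\to z$ and $S_{t_j}v\to z'$ in $\widehat{\mathcal L}$. If $s\ne t$, both sides equal $\hat b(s,z;t,z')$.

Let $s=t=u$. If either sequence takes the value $u$ infinitely often, (17) is trivial. So assume that all $s_i$ and $t_j$ differ from $u$. Then
$$\lim_jb(s_i,t_j)=\hat b(s_i,S_{s_i}v;u,z').$$
Since $\pi z'=S_uv$, the point $Z_0z'$ exists and lies over the L-smooth function $v'(u;\cdot)$. Apply Lemma 2 with
$$z_i=S_{s_i}v,\quad z_i'=z',\quad f_i=v,\quad d_i=s_i,\quad e_i=u,\quad r_i=|s_i-u|.$$
By Lemma 4, the first term of (18) tends to $\bar B_0(Z_0z,Z_0z')$. By (9), the second term tends to $0$. The same argument with the two variables interchanged gives the same value for the right side of (17). ∎

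## 4. Characterization of the Saddle Value

We begin with the easy direction. Formula (19) below is the marginal value formula of [12], [7], [4], [15]. We include a proof in order to check that the derived problem again satisfies (A) and (B).

**Theorem 2.** *Let $F$ be a smooth family, and let $C^*\times D^*$ be its set of saddle points at $u\in U$. Then $F_1(h,x,y)=\langle\nabla_uF(u,x,y),h\rangle$ is a smooth family on $\mathbb R^p\times C^*\times D^*$, and*
$$\sigma'(u;h)=\min_{x\in C^*}\max_{y\in D^*}F_1(h,x,y).\tag{19}$$
*Consequently $\sigma$ is L-smooth.*

*Proof.* By (B), $\sigma$ is locally Lipschitz. The sets $C^*$ and $D^*$ are nonempty, compact and convex.

Suppose that $x_i\to x$ and $F(u,x_i,y)\to F(u,x,y)$. The lower semi-continuity of $F(u+th,\cdot,y)$, together with (B), gives
$$t\liminf_iF_1(h,x_i,y)\ge tF_1(h,x,y)-o(t)\qquad(t\downarrow0).$$
Divide by $t$, let $t\downarrow0$, and repeat with $-h$. We obtain
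$$F_1(h,x_i,y)\to F_1(h,x,y).\tag{20}$$
Since $F(u,\cdot,\cdot)=\sigma(u)$ on $C^*\times D^*$, the function $F_1$ is continuous in $x$ there. It is also quasiconvex in $x$, being the limit of $(F(u+th,x,y)-\sigma(u))/t$. The variable $y$ is treated symmetrically, so $F_1$ is a smooth family.

Let $x_t$ attain the outer minimum in (1) at $u+th$. Then $\max_yF(u,x_t,y)\le\sigma(u)+O(t)$. Hence any cluster point $x^*$ of $x_t$, as $t\downarrow0$, lies in $C^*$. For $y\in D^*$ we have $\sigma(u)\le F(u,x_t,y)\to\sigma(u)$, and
$$\sigma(u+th)\ge F(u+th,x_t,y)\ge\sigma(u)+tF_1(h,x_t,y)-o(t).$$
By (20), the lower limit of $(\sigma(u+th)-\sigma(u))/t$ is at least the min-max of $F_1$. Symmetrically, the upper limit is at most the max-min of $F_1$. These two values are equal by Sion's theorem, which proves (19).

Thus every directional derivative $\sigma'(u;\cdot)$ is again the saddle value of a smooth family. L-smoothness follows by induction. ∎

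For the converse we use two classical results.

- *Grothendieck's criterion* [9]. A bounded set $Q\subset\ell_\infty(T)$ is relatively weakly compact if $\lim_i\lim_jq_i(t_j)=\lim_j\lim_iq_i(t_j)$ for all sequences $q_i\in Q$ and $t_j\in T$ for which both sides exist.
- *The factorization theorem* [5]. Every relatively weakly compact subset of a Banach space is contained in the image of the unit ball of a reflexive Banach space under a bounded linear map.

**Theorem 3.** *For a real function $\sigma$ on an open set $U\subset\mathbb R^p$, the following statements are equivalent.*

(i) *$\sigma$ is L-smooth.*

(ii) *For every compact $\Omega\subset U$ there are a separable reflexive Banach space $E$ and nonempty bounded closed convex sets $C\subset E^{p+1}$, $D\subset E^*$ such that (2) holds on $\Omega$.*

(iii) *Each point of $U$ has a neighborhood on which $\sigma$ is the saddle value of a smooth family.*

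*Proof.* The bilinear function in (2) is a smooth family for the weak topologies, so (ii) implies (iii). By Theorem 2, (iii) implies (i).

Assume (i). Take a smooth function $\psi$ with compact support in $U$ that equals $1$ on $\Omega$. Then $\psi\sigma$, extended by zero, is Lipschitz on $\mathbb R^p$. It is L-smooth, because its directional derivative at $u\in U$ is $\psi(u)\sigma'(u;\cdot)$ plus a linear function. After subtracting a constant and rescaling, we can apply Theorem 1. This gives a bounded kernel $b=(b_1,\dots,b_p)$ satisfying (16) and (17) with $v=\sigma$ on $\Omega$.

Put $b_0(s,t)=\sigma(s)-\langle b(s,t),s\rangle$, and let $T$ be a countable dense subset of $\Omega$. By a diagonal argument, any two sequences in $T$ have convergent subsequences for which both sides of (17) exist. Hence the set
$$Q=\{b_j(s,\cdot)\mid s\in T,\ 0\le j\le p\}\subset\ell_\infty(T)$$
satisfies Grothendieck's criterion. By the factorization theorem there are a reflexive space $E$, a bounded linear map $J:E\to\ell_\infty(T)$, and vectors $x_j(s)$ in the unit ball of $E$ with $Jx_j(s)=b_j(s,\cdot)$. Replacing $E$ by the closed span of these vectors makes it separable.

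Define $y(t)\in E^*$ by $\langle x,y(t)\rangle=(Jx)(t)$. Let $C$ be the closed convex hull of the points $x(s)=(x_0(s),\dots,x_p(s))$, and let $D$ be the closed convex hull of the $y(t)$. The bilinear function $F$ in (2) satisfies
$$F(u,x(s),y(t))=\sigma(s)+\langle b(s,t),u-s\rangle.\tag{21}$$
For $u\in T$, formulas (16) and (21) give
$$F(u,x(u),y(t))=\sigma(u)\le F(u,x(s),y(u))\qquad\forall s,t\in T.$$
These relations extend to the closed convex hulls. Thus $(x(u),y(u))$ is a saddle point, with value $\sigma(u)$. Both sides of (2) are continuous in $u$, so (2) holds on $\Omega$. ∎

**Corollary.** *A function $g:\mathbb R^p\to\mathbb R$ is the marginal value (19) of some smooth family if and only if it is positively homogeneous and L-smooth.*

*Proof.* Necessity is contained in Theorem 2. For sufficiency, represent $g$ on the unit ball by Theorem 3, and note that $g'(0;\cdot)=g$. ∎

**Remark 1.** In Theorem 3 (ii), the space $E$ cannot in general be a Hilbert space, and in particular it cannot be finite-dimensional.

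Let $p=1$ and suppose that (2) holds with $E$ a Hilbert space. If $(x(s),y(s))$ are saddle points, then $\sigma$ satisfies (16) with $b(s,t)=\langle x_1(s),y(t)\rangle$. The existence of such an inner product kernel, with given bounds, is preserved by shifts and zooms. It is also preserved by pointwise limits, on passing to an ultrapower of $E$. By (21), applied in a Hilbert space with one more coordinate, and by Theorem 2, every such limit is L-smooth.

Now take a Lipschitz function with compact support that has no right derivative at some point. Place rescaled smooth approximations of it on intervals of length $4^{-i}$ centered at $2^{-i}$, $i\ge2$, and put $\sigma=0$ elsewhere. This $\sigma$ is Lipschitz and everywhere differentiable, hence L-smooth. But one of the limits above is not L-smooth.

**Remark 2.** Weak compactness is essential in Theorem 2, even when saddle points exist. Let $E$ be any nonreflexive Banach space. By a theorem of James [10] there are bounded sequences $a_i\in E$ and $a_j^*\in E^*$, $i,j\ge1$, with $\langle a_i,a_j^*\rangle=1$ for $j\le i$ and $0$ otherwise.

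Let $v$ be continuous on $[0,1]$, with $v(0)=0$ and slope $(-1)^i$ on $I_i=(2^{-i},2^{1-i}]$. Then $v$ has no right derivative at $0$. With $a_0=0$, put
$$b(s,t)=2\langle a_{2\lfloor i/2\rfloor},a_j^*\rangle-1\qquad(s\in I_i,\ t\in I_j).$$
Also put $b(0,t)=1$, and $b(s,0)=-1$ for $s>0$. This kernel satisfies (16). By (21), $v$ has a representation (2) over $E\times\mathbb R$, with a saddle point for every $u\in[0,1]$.

## 5. An application: the reduced problem in partly convex programming

Consider the problem
$$\min\{f(u,x)\mid G(u,x)\in-K,\ u\in\Omega,\ x\in C\},\tag{P}$$
which is convex for each fixed $u$. The decomposition methods discussed in [19] branch on $u$ alone. In effect they minimize over $\Omega$ the function
$$\phi(u)=\min\{f(u,x)\mid G(u,x)\in-K,\ x\in C\}.$$
We call (P) *regular* on an open set $U\supset\Omega$ if the following conditions hold.

- $C$ is a bounded closed convex subset of a reflexive Banach space. $K$ is a closed convex cone in a reflexive Banach space, with dual cone $K^*$.
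- $f(u,\cdot)$ and $G(u,\cdot)$ are continuous. The functions $f(u,\cdot)$ and $\langle y,G(u,\cdot)\rangle$, $y\in K^*$, are convex.
- $f$ and $G$ satisfy (B), the latter in norm.
- For each $u\in U$ there is $x\in C$ with $G(u,x)\in-\operatorname{int}K$.

**Theorem 4.** *If (P) is regular on $U$, then $\phi$ is L-smooth on $U$. Conversely, let $U$ be bounded and let $\sigma$ be L-smooth on a neighborhood of its closure. Then $\sigma=\phi$ on $U$ for a regular problem in which $f$ is linear and independent of $u$, while $G$ is linear in $x$ and affine in $u$.*

*Proof.* Fix $u^*\in U$ and a Slater point $\bar x$ at $u^*$. There is $r>0$ such that $\langle y,G(u,\bar x)\rangle\le-r\|y\|$ for all $y\in K^*$ and all $u$ near $u^*$. By the Lagrange duality theorem (see [3]), for each such $u$ there is $y\in K^*$ with
$$\phi(u)=\min_{x\in C}\{f(u,x)+\langle y,G(u,x)\rangle\}.$$
Then $r\|y\|\le f(u,\bar x)-\min_Cf(u,\cdot)$, and the right side is bounded near $u^*$. So $\phi$ is locally the saddle value of the Lagrangian on $C\times D$, where $D$ is the intersection of $K^*$ with a large closed ball. This is a smooth family for the weak topologies, and Theorem 2 applies.

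For the converse, take a representation (2) on the closure of $U$. Use the convex variables $(x,t)\in C\times[-R,R]$ and the objective $t$. Put
$$G(u,x,t)=\Big(x_0+\sum_ju_jx_j,\ -t\Big),\qquad K=\{(w,s)\in E\times\mathbb R\mid s+\langle w,y\rangle\ge0\ \ \forall y\in D\}.$$
The constraint says that $t\ge\max_{y\in D}\langle x_0+\sum_ju_jx_j,y\rangle$. Since $U$, $C$ and $D$ are bounded, for large $R$ we have $\phi=\sigma$ on $U$, and Slater's condition holds with $t=R$. ∎

**Remark 3.** Lexicographic differentiation therefore applies to the reduced problem of every regular partly convex program, with no uniqueness of solutions or multipliers. In reflexive spaces no stronger local property can be assumed, even for bilinear data. For example, $u^2\sin(1/u)$ occurs as $\phi$ on $(-1,1)$, although it is neither semismooth nor a difference of convex functions. The first half of Theorem 4 covers finite-dimensional programs. The converse uses infinite-dimensional spaces, and we make no corresponding claim in finite dimensions.
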